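# Which dependences are identified by the ranks of one observation in sub-samples of fixed sizes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collet proposed to describe a multivariate dependence by the law of the rank vector of one observation in a sub-sample of size $m$. We ask when finitely many such laws identify a copula among all absolutely continuous copulas. A bivariate copula with an almost everywhere positive density is identified in this way if and only if it is an algebraic function. Thus a bivariate Clayton copula with positive parameter is identified exactly when the parameter is rational, and a dependent bivariate Gaussian copula with a density never is. The same criterion holds in every dimension when the lower-dimensional margins are polynomials. In every dimension, mutual independence is identified if and only if at least three sizes $m\ge3$ are used. If alternatives without a density are allowed, no finite set of sizes identifies independence.

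**Keywords:** ranks; sub-sampling; copula; identifiability; independence test; U-statistics

**AMS Subject Classification:** 62H05; 62G10; 62G30

## 1. Introduction

This study asks how much of a dependence can be recovered from ranks in small sub-samples.

Take $m$ observations of a $d$-dimensional vector with continuous margins, and keep the vector of ranks of one of them. Its law is an array of $m^d$ probabilities, which depends only on the copula. Collet (2013) estimates this array by averaging over sub-samples, and uses it for independence testing and regression. For fixed $m$ the estimator is a U-statistic, so its rate is $n^{-1/2}$ in any dimension. However, that paper relates the array to the copula only as $m\to\infty$, whereas its tests use $m=8$. If the method is to avoid smoothing, one must know whether the sizes can stay fixed.

In the following summary, identification is among copulas which have a density.

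- A bivariate copula with an almost everywhere positive density is identified by finitely many sizes if and only if it satisfies a polynomial equation $S(u,v,C(u,v))=0$, $S\ne0$. No smoothness is assumed.
- When this condition fails, the same arrays are also produced by a law in which one variable is a one-to-one function of the other.
- In any dimension, any three sizes $m\ge3$ identify mutual independence, and two never do.
- In any dimension, a single size identifies no copula whose density lies between two positive constants.

In dimension 2, the linear functions of the arrays are exactly the coefficients $\mathbb E f(U,V,C(U,V))$ with $f$ a polynomial. They include Kendall's $\tau$, Spearman's $\rho$ and Hoeffding's $D$. The first result therefore says which copulas with positive density can be characterized by coefficients of this kind, as independence was by Hoeffding (1948b).

The study has two limits. It concerns the ranks of one observation, and not the whole rank pattern of the sub-sample. Also, for $d\ge3$ the algebraic criterion is proved only when the lower-dimensional margins are polynomials; otherwise we obtain a necessary condition. Earlier work is discussed in Subsection 4.2, and the proofs are in the appendices.

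## 2. Description of the method

### 2.1. Notation and principles

Let $C$ be a copula on $[0,1]^d$, $d\ge2$. We write $c$ for its density when there is one, and $\Pi(u)=u_1\cdots u_d$ for the independence copula. For $A\subset\{1,\dots,d\}$, the margin $C_A(u)$ is obtained by setting the coordinates outside $A$ equal to 1. It is *proper* if $A\ne\{1,\dots,d\}$.

A *size* is an integer $m\ge2$. If $R$ is the rank vector of the first observation in an $m$-sample from $C$, the *array* of size $m$ is
$$P_m(r,C)=\mathbb P(R=r),\qquad r\in\{1,\dots,m\}^d .$$
Its estimator $\hat P_{n,m}(r)$ from $n$ observations is the proportion of pairs (sub-sample of size $m$, observation in it) for which the rank vector is $r$.

Let $M$ be a non-empty set of sizes. We use the following terms.

- A *twin* of $C$ is another copula with the same arrays for all $m\in M$.
- $M$ *identifies* $C$ if $C$ has no absolutely continuous twin.
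- $C$ is *positive* if it has a density which is positive almost everywhere.
- $C$ is *algebraic* if $S(u,C(u))\equiv0$ for some non-zero $S\in\mathbb R[u,z]$. Different branches may be used on different parts of the cube.
- $C$ is *algebraic over its margins* if $C(u)$ is a root of a polynomial in $z$ whose coefficients are polynomials in the proper margins $C_A(u)$, and are not all identically zero as functions of $u$.

An infinite set of sizes always determines $C$, since $R/m$ converges in law to $C$.

We now express the arrays as moments. Put
$$\Lambda(t;u,z)=z\,t_1\cdots t_d+\sum_{A\text{ proper}}C_A(u)\prod_{l\in A}t_l ,$$
and let $e^N_k(u,z)$ be the coefficient of $t^k$ in $\Lambda^N$. It vanishes unless $k\in\{0,\dots,N\}^d$. Given that the first observation is $u$, the product $\prod_l(1+t_l)^{R_l-1}$ splits into $m-1$ independent factors, one for each other observation, and each has mean $\Lambda(t;u,C(u))$. Hence
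$$\mathbb E\prod_{l=1}^d\binom{R_l-1}{k_l}=\int e^{m-1}_k(u,C(u))\,dC(u). \tag{1}$$
These binomial moments are in linear bijection with the array.

Let $V_M$ be the linear span of the $e^{m-1}_k$, $m\in M$, and put
$$J_f(C')=\int f(u,C'(u))\,dC'(u).$$
By (1), a copula $C'$ with the same proper margins as $C$ has the same arrays if and only if $J_f(C')=J_f(C)$ for all $f\in V_M$.

### 2.2. Examples

For $d=2$ the non-constant proper margins are $u$ and $v$. With $(N)_i=N(N-1)\cdots(N-i+1)$,
$$e^N_{jk}(u,v,z)=u^jv^k\,g^N_{jk}\Big(\frac z{uv}\Big),\qquad g^N_{jk}(y)=\sum_{i=0}^{\min(j,k)}\frac{(N)_{j+k-i}}{i!\,(j-i)!\,(k-i)!}\,y^i. \tag{2}$$
For instance $e^N_{11}=N(N-1)uv+Nz$. This moment mixes Spearman's and Kendall's coefficients, and a second size separates them.

In any dimension, suppose that the proper margins are those of $\Pi$, and put $\Delta=C-\Pi$. Then $\Lambda(t;u,C(u))=\prod_l(1+t_lu_l)+\Delta(u)\,t_1\cdots t_d$, so
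$$e^N_{(2,\dots,2)}(u,C(u))=\binom N2^d\Pi^2+N(N-1)^d\,\Pi\Delta+\binom N2\Delta^2. \tag{3}$$
Three quantities are now mixed, and the last one is Hoeffding's integrand.

## 3. Theoretical results

**Which copulas can be identified?**

**Theorem 1.** *Let $C$ be a positive copula in dimension $d\ge2$.*

*(a) Assume that the proper margins of $C$ are polynomials, which is always true for $d=2$. Then some finite set of sizes identifies $C$ if and only if $C$ is algebraic.*

*(b) Without this assumption, if a finite set of sizes identifies $C$, then $C$ is algebraic over its margins.*

The sizes needed in (a) depend on $C$, and we give no bound on them.

**Corollary 2.** *For the usual families, the answer is given by Table 1.*

*Table 1. Identification by finitely many sizes.*

| Copula | Dimension | Identified |
|---|---|---|
| Polynomial (Farlie–Gumbel–Morgenstern, Bernstein) | any | yes |
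| Plackett, Ali–Mikhail–Haq | 2 | yes |
| Clayton, $\theta>0$ rational | 2 | yes |
| Clayton, $\theta>0$ irrational | any | no |
| Frank, $\theta>0$ | any | no |
| Gumbel, $\theta>1$ | 2 | no |
| Gaussian, if some row of the inverse correlation matrix has no zero entry | any | no |

**How many sizes are needed?** For independence, the answer depends neither on the dimension nor on how large the sizes are.

**Theorem 3.** *In any dimension $d\ge2$, the set $M$ identifies $\Pi$ if and only if it contains at least three sizes $m\ge3$.*

The lower bound is a case of a more general fact.

**Theorem 4.**

*(a) In any dimension, a copula whose density lies between two positive constants is not identified by a single size.*

*(b) Let $C$ be a positive bivariate copula whose density lies between two positive constants near one corner of the square. If $M$ contains at most two sizes $m\ge3$, it does not identify $C$.*

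**How different can a twin be?**

**Theorem 5.** *Let $C$ be a positive bivariate copula and let $M$ be finite. Assume either that $C$ is not algebraic, or that $C$ and $M$ are as in Theorem 4(b). For every $\varepsilon>0$, $C$ has*

*(i) a twin with density between $(1-\varepsilon)c$ and $(1+\varepsilon)c$;*

*(ii) an absolutely continuous twin carried by a set of area less than $\varepsilon$;*

*(iii) a twin under which each variable is almost surely a function of the other.*

**Why must the alternatives have a density?**

**Proposition 6.** *For every $d\ge2$ and every finite $M$, the copula $\Pi$ has a twin, which need not be absolutely continuous.*

## 4. Use for tests

### 4.1. Consistency

Add Collet's quadratic statistics over a finite set of sizes:
$$T_n=\sum_{m\in M}m^d\sum_r\big(\hat P_{n,m}(r)-P_m(r,C)\big)^2 .$$
Reject $C$ when $T_n$ exceeds its $(1-\alpha)$-quantile under $C$, where $0<\alpha<1$. This quantile does not depend on the one-dimensional margins and can be simulated.

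**Corollary 7.** *Let $C$ be positive. The power of this test against a copula $C'\ne C$ tends to 1 if and only if $C'$ is not a twin of $C$. In particular, the independence test is consistent against all absolutely continuous alternatives if and only if $M$ contains at least three sizes $m\ge3$.*

Thus $M=\{3,4,5\}$ and $M=\{6,7,8\}$ have this property in every dimension, and $M=\{8\}$ has it in none. This concerns consistency only, and says nothing about how the required number of observations grows with $d$.

### 4.2. Other characterizations by ranks

Hoeffding (1948b) characterized bivariate independence, for continuous densities, by $\int\Delta^2dC=0$. Blum, Kiefer and Rosenblatt (1961) studied the multivariate version. The sufficiency in Theorem 3 comes from recovering this integral from three arrays. Yanagimoto (1970) gave a dependent law without density for which it vanishes. Even-Zohar (2020) observed that several copies of this example can be used, and that mirror images cancel the usual correlations. Proposition 6 builds on their constructions.

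The whole rank pattern carries more information than the array. Patterns of four points characterize bivariate independence with no density assumption (Yanagimoto 1970; Král' and Pikhurko 2013; Bergsma and Dassios 2014). Glebov, Grzesik, Klimošová and Král' (2015) proved that every piecewise polynomial bivariate copula is determined by finitely many pattern probabilities. We borrow their idea of forcing an equation with finitely many continuous solutions. They force it by integrating against Lebesgue measure, which the arrays do not allow, so we need an extra argument (Appendix A.3, Step 2). Their condition is only sufficient, while Theorem 1(a) is necessary and sufficient for arrays. Baringhaus and Grübel (2026) obtain consistent goodness-of-fit tests for general bivariate copulas by letting the pattern length grow.

Perturbation arguments have been used to show that certain small sets of patterns do not force independence (Kurečka 2022; Crudele, Dukes and Noel 2024). Here we perturb an arbitrary positive copula, subject to any finite number of equations. The scheme is the second-order open mapping method of control theory (Agrachev and Sachkov 2004, Chapter 20); we prove the version we need.

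## Appendix A. Proofs of sufficiency in Theorems 1 and 3

We write $\partial=\partial_1\cdots\partial_d$.

### A.1. Contact with a smooth function

**Lemma A.1.** *Let $C$ have density $c$, and let $g$ be smooth on an open subset of $(0,1)^d$. Then $c=\partial g$ almost everywhere on $Z=\{C=g\}$.*

*Proof.* Let $x$ be a density point of $Z$ and a Lebesgue point of $c$. Draw $a$ uniformly in $x+[-h,0]^d$. Each vertex of the cube $a+[0,h]^d$ lies in $Z$ with probability tending to 1 as $h\to0$. So for small $h$, some cube of side $h$ containing $x$ has all its vertices in $Z$. The integrals of $c$ and $\partial g$ over this cube are the same alternating sum of values at the vertices. Divide by $h^d$ and let $h\to0$. ∎

### A.2. Three sizes identify independence

Let $C$ have a density, and have the arrays of $\Pi$ for three sizes $m\ge3$. The arrays of a margin are margins of the arrays. By induction on $d$, we may therefore assume that the proper margins of $C$ are those of $\Pi$. Put
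$$a=\int\Pi^2dC-3^{-d},\qquad b=\int\Pi\Delta\,dC,\qquad \gamma=\int\Delta^2dC.$$
Integrate (3), subtract the value under $\Pi$, and divide by $\binom N2(N-1)^{d-1}$. We obtain
$$(N/2)^{d-1}a+2b+(N-1)^{1-d}\gamma=0$$
for three values $N\ge2$. By Rolle's theorem, $\gamma=2^{1-d}aN^{d-2}(N-1)^d$ for two distinct real numbers $N>1$. As $N^{d-2}(N-1)^d$ is strictly increasing, $a=\gamma=0$.

Hence $c=0$ almost everywhere on $\{\Delta\ne0\}$. By Lemma A.1, $c=1$ almost everywhere on $\{\Delta=0\}$. Since $\int c=1$, we get $C=\Pi$. ∎

### A.3. Algebraic copulas

**Lemma A.2.** *If the proper margins are polynomials, every $f\in\mathbb R[u,z]$ belongs to $V_M$ for some finite $M$.*

*Proof.* We use induction on the degree in $z$. Given a monomial $u^\beta z^j$, put $k=\beta+(j,\dots,j)$ and $\nu=|\beta|+j$. The coefficient of $t^k$ in $(\Lambda-1)^\nu$ lies in some $V_M$ with $M$ finite. Its terms correspond to lists of $\nu$ non-empty sets $A_i$ which cover each index $l$ exactly $k_l$ times. For such a list,
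$$\sum_i(|A_i|-1)=|k|-\nu=j(d-1).$$
So at most $j$ of the sets are the full set, and if exactly $j$ are, the others are singletons. The coefficient is therefore a positive multiple of $u^\beta z^j$, plus a polynomial of degree less than $j$ in $z$. ∎

Now let $C$ be positive and algebraic, with polynomial proper margins. If $d\ge3$, its $(d-1)$-dimensional margins satisfy the same hypotheses. By induction on $d$ they are identified by finitely many sizes, so we need only consider absolutely continuous copulas $C'$ with the same proper margins as $C$. By Lemma A.2, it is enough to find finitely many polynomials $f$ such that the equations $J_f(C')=J_f(C)$ imply $C'=C$.

*Step 1: the equation determines the density.* Let $K=\mathbb R(u)$. Choose $S\ne0$ in $\mathbb R[u,z]$, of least degree in $z$, with $S(u,C(u))\equiv0$. No non-zero element of $K[z]$ of lower degree vanishes at $C(u)$ almost everywhere, since we could clear its denominators and use continuity. In particular, $S$ is square-free in $K[z]$.

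Remove from the open cube the zeros of the leading coefficient and of the discriminant of $S$. What remains is a semi-algebraic open set of full measure, so it has finitely many components. On each of them, the real roots of $S(u,\cdot)$ are analytic functions $g_1<\dots<g_s$. Consequently:

$(*)$ the equation $S(u,g(u))\equiv0$ has finitely many continuous solutions on the cube.

The derivative $S_z$ is invertible modulo $S$ in $K[z]$. Repeated implicit differentiation then gives $\rho\in K[z]$ such that $\partial g=\rho(u,g(u))$ almost everywhere, for every root $g$. By Lemma A.1, every copula $C'$ with a density $c'$ satisfies
$$c'(u)=\rho(u,C'(u))\quad\text{almost everywhere on } Z'=\{u:S(u,C'(u))=0\}. \tag{4}$$

*Step 2: the support has no holes.* Applied to $C$, (4) gives $\rho(u,C(u))>0$ almost everywhere. If $\rho$ and $S$ had a common factor $S_1$ of positive degree, then $S_1(u,C(u))\neq0$ almost everywhere. So $S/S_1$ would vanish at $C(u)$ almost everywhere, which is impossible. Hence $\rho$ is invertible modulo $S$. Clearing denominators, we find $\psi\in\mathbb R[u,z]$ and a non-zero $q\in\mathbb R[u]$ with
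$$\psi\rho\equiv q^2\pmod S .$$

Suppose that $J_f(C')=J_f(C)$ for $f=S^2$ and $f=\psi$. The first equation says that $c'=0$ almost everywhere outside $Z'$. With (4), the second becomes
$$\int_{Z'}q(u)^2du=\int_{[0,1]^d}q(u)^2du.$$
So $Z'$ has full measure. It is closed, so it is the whole cube.

*Step 3.* By $(*)$, finitely many candidates $C'$ remain. Each of them other than $C$ differs from $C$ in some moment $\int u^\beta dC'$. We add these monomials to the list. ∎

## Appendix B. Proofs of the negative results

Throughout, $C$ is positive and $M$ is finite.

### B.1. Perturbations: notation

Let $\mathcal H$ be the vector space of bounded functions $\delta$ such that $\delta/c$ is bounded and $\int_0^1\delta\,du_l=0$ for each $l$. Put $D(u)=\int_{[0,u]}\delta$. If $|\delta|\le c$, then $C+D$ is a copula with the same proper margins as $C$.

For $f\in V_M$, the function
$$F_f(\delta)=\int f(u,C+D)\,(c+\delta)\,du-J_f(C)$$
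is polynomial on each finite-dimensional subspace of $\mathcal H$. With the Lipschitz function $w_f(u)=f_z(u,C(u))$, its linear and quadratic parts are
$$L_f(\delta)=\int f(u,C)\,\delta+\int w_fD\,c,\qquad Q_f(\delta)=\int w_fD\,\delta+\frac12\int f_{zz}(u,C)\,D^2c .$$

We make three remarks.

- If $\delta$ vanishes outside a box, so does $D$. Hence $Q_f$ is additive over perturbations carried by disjoint boxes.
- We have $\int_{[u,1]}\delta=(-1)^dD(u)$. By Fubini's theorem $\int D\delta=(-1)^d\int D\delta$, so
$$\int D\,\delta=0\quad\text{when $d$ is odd}. \tag{5}$$
- Perturbations can be placed on a measurable set $E$, as follows.

For $u,u'$ in the cube, let $u^A$ be $u$ with its coordinates in $A$ replaced by those of $u'$. For bounded $g$ put
$$\square g(u,u')=\sum_A(-1)^{|A|}g(u^A),\qquad \chi_E(u,u')=\prod_A\mathbf 1_E(u^A),\qquad T_Eg(u)=\int\square g\;\chi_E\,du'.$$
The function $T_Eg$ vanishes outside $E$ and is bounded by $2^d\|g\|_\infty$. Exchanging $u_l$ and $u'_l$ changes the sign of $\square g$ and preserves $\chi_E$. So $T_Eg$ has zero integral in each variable, and
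$$\int g\,T_Eg=2^{-d}\iint(\square g)^2\chi_E . \tag{6}$$
If $g$ itself has zero integral in each variable, then $\int\square g\,du'=g(u)$, and therefore
$$\|T_Eg-g\|_1\le4^d\|g\|_\infty\,(1-|E|). \tag{7}$$

### B.2. The quadratic part takes both signs

**Lemma B.1.** *For almost every $x$, each sign $\sigma$ and each index $l$, there are non-zero $\delta_h\in\mathcal H$, carried by $x+[0,h]^d$, such that for all $f\in V_M$, as $h\to0$,*
$$Q_f(\delta_h)\to\sigma\,w_f(x)\quad(d\text{ even}),\qquad Q_f(\delta_h)\to\sigma\,\partial_lw_f(x)\quad(d\text{ odd}).$$

*Proof.* Almost every interior point $x$ is a Lebesgue point of $c$, a density point of $\{c\ge\eta\}$ for some $\eta>0$, and a point of differentiability of every $w_f$. Fix such a point.

Let $G$ be smooth with compact support in $(0,1)^d$, and let $g=\partial G$. Put
$$E_h=\{y\in[0,1]^d:c(x+hy)\ge\eta\},\qquad g_h=T_{E_h}g,\qquad G_h(y)=\int_{[0,y]}g_h .$$
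By (7), $g_h\to g$ in $L^1$ and $G_h\to G$ uniformly. Define $\delta_h(x+hy)=g_h(y)$, and $\delta_h=0$ outside the small cube. Then $\delta_h\in\mathcal H$, and
$$Q_f(\delta_h)=h^{2d}\int w_f(x+hy)\,G_h\,g_h\,dy+O(h^{3d}).$$
For even $d$, this gives $h^{-2d}Q_f(\delta_h)\to w_f(x)\int Gg$. For odd $d$ we have $\int G_hg_h=0$ as in (5), and so
$$h^{-2d-1}Q_f(\delta_h)\to\nabla w_f(x)\cdot\int y\,Gg\,dy .$$

It remains to choose $G$. For $d=2$, $\int Gg=-\int\partial_1G\,\partial_2G$. This is positive when $G$ is a fixed cut-off function times $\cos(\omega(y_1-y_2))$ with $\omega$ large, and a reflection in $y_1$ changes its sign. For even $d$, tensor products give both signs.

For odd $d$, take such a function of the variables other than $y_l$ and multiply it by a non-zero cut-off $a(y_l)$. Since $\int aa'=0$ and $\int y_l\,aa'=-\frac12\int a^2$, the vector $\int y\,Gg$ is a non-zero multiple of the $l$-th basis vector, with either sign.

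Finally, multiply $\delta_h$ by a suitable constant depending on $h$. ∎

### B.3. Solving the equations

Call $f\in V_M$ *critical* if $L_f=0$ on $\mathcal H$, and $w_f$ is zero ($d$ even) or constant ($d$ odd). The critical functions form a subspace. Let $f_1,\dots,f_p$ be a basis of a complement, and write $F,L,Q,w$ for the corresponding maps with values in $\mathbb R^p$.

**Lemma B.2.** *For every $\varepsilon>0$ there are a finite-dimensional space $H\subset\mathcal H$ and a non-zero $\delta^*\in H$ such that $|\delta^*|\le\varepsilon c$, $F(\delta^*)=0$, and the derivative of $F|_H$ at $\delta^*$ is onto $\mathbb R^p$.*

*Proof.* Let $W$ be the orthogonal complement of $L(\mathcal H)$, and $\pi$ the orthogonal projection onto $W$. Suppose first that $W\ne0$.

Consider the function $\pi w$ if $d$ is even, and the functions $\pi\partial_lw$ if $d$ is odd. Their essential ranges span $W$. Otherwise a non-zero $\lambda\in W$ would be orthogonal to them, and $\sum\lambda_if_i$ would be critical. Choose a basis $(a_j)$ of $W$ in these essential ranges.

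Fix a small $\eta>0$. For each $j$ and each sign $\sigma$, Lemma B.1 gives $p+1$ perturbations with $|\pi Q-\sigma a_j|<\eta$. Their base points can be chosen in sets of positive measure. We can thus take all the points distinct, and all the cubes disjoint.

Some linear combination $\delta_{j\sigma}$ of these $p+1$ perturbations lies in $\ker L$. Normalize it so that the squares of its coefficients add up to 1. By additivity,
$$|\pi Q(\delta_{j\sigma})-\sigma a_j|<\eta .$$
For small $\eta$, the origin is interior in $W$ to the convex hull of the vectors $\pi Q(\delta_{j\sigma})$. Put $\delta(s)=\sum s_{j\sigma}\delta_{j\sigma}$. The map
$$s\mapsto\pi Q(\delta(s))=\sum s_{j\sigma}^2\,\pi Q(\delta_{j\sigma})$$
then vanishes at a point $s^*$ with all coordinates positive, and its derivative there is onto $W$. Moreover $\delta(s^*)\ne0$.

If $W=0$, let $\delta(s)$ be a fixed non-zero element of $\ker L$. It exists because $\mathcal H$ has infinite dimension, by Lemma B.1.

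In both cases, choose a finite-dimensional $Y\subset\mathcal H$ with $L(Y)=L(\mathcal H)$, and $y^*\in Y$ with $L(y^*)=-Q(\delta(s^*))$. The map
$$\Gamma(t,s,y)=t^{-2}F\big(t\,\delta(s)+t^2y\big)$$
extends to a polynomial, with $\Gamma(0,s,y)=Q(\delta(s))+L(y)$. It vanishes at $(0,s^*,y^*)$, and its derivative in $(s,y)$ is onto at that point. By the implicit function theorem, for small $t\ne0$ it has a zero $(s_t,y_t)\to(s^*,y^*)$ at which this derivative is still onto. Take $\delta^*=t\,\delta(s_t)+t^2y_t$ with $t$ small, and let $H$ be spanned by $Y$ and the $\delta(s)$. ∎

Consider the following condition.

**(H)** For every critical $f$, the derivative $f_z(u,z)$ is a constant, independent of both $u$ and $z$.

Under (H), a critical function has the form $f=\kappa z+f_0(u)$, with $\kappa=0$ if $d$ is even. Then $F_f=L_f+\kappa\int D\delta=0$ on $\mathcal H$, by (5). Lemma B.2 takes care of the other equations. We have proved:

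**Proposition B.3.** *Under (H), for every $\varepsilon\in(0,1)$, $C$ has a twin with density between $(1-\varepsilon)c$ and $(1+\varepsilon)c$.*

### B.4. End of the proofs of Theorems 1, 3 and 4

In each case we check (H).

*Theorem 1.* If $f$ is critical, then $f_z(u,z)-\kappa$ vanishes at $z=C(u)$ for some constant $\kappa$. If $C$ is not algebraic over its margins, all the coefficients of this polynomial in $z$ are zero, so (H) holds. This proves (b). When the proper margins are polynomials, being algebraic over them means being algebraic, which gives the necessity in (a). ∎

*Theorem 4(a).* Here $C_A(u)$ lies between two positive multiples of $\prod_{l\in A}u_l$. So for $k\in\{0,\dots,N\}^d$, the function $e^N_k(u,C(u))$ lies between two positive multiples of $u^k$. Along the curve $u_l=s^{(N+1)^{d-l}}$, $s\to0$, these functions have distinct orders. They are therefore linearly independent, for each $N\ge0$.

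Let $M=\{N+1\}$ and $f=\sum a_ke^N_k$. With $\mathbf 1=(1,\dots,1)$,
$$f_z=N\sum_{k\ge\mathbf 1}a_k\,e^{N-1}_{k-\mathbf 1}.$$
If $w_f$ is constant, linear independence leaves only the term $k=\mathbf 1$. So $f_z$ is constant. ∎

For the bivariate results we need one more observation:
$$\text{if $d=2$ and $f$ is critical, then } f(u,v,C(u,v))=a(u)+b(v)\text{ for some }a,b. \tag{8}$$
Indeed, put $g=f(u,v,C)$ and $E=\{c\ge\eta\}$. Then $0=L_f(T_Eg)=\int g\,T_Eg$. By (6), letting $\eta\to0$, we get $\square g=0$ almost everywhere, hence everywhere by continuity.

*Theorem 4(b).* Reflections only reverse ranks, so we may take the corner to be the origin. We may also assume $M=\{2,N+1,N'+1\}$ with $2\le N<N'$.

Let $f$ be critical. By (2),
$$f=\sum_{j,k\le N'}u^jv^k\,g_{jk}\Big(\frac z{uv}\Big),\qquad g_{jk}\in\operatorname{span}\big(g^1_{jk},\,g^N_{jk},\,g^{N'}_{jk}\big).$$
The terms with $jk=0$ depend on $u$ alone or on $v$ alone; remove them. Then $f(u,v,C)$ vanishes on both axes, so by (8) it vanishes everywhere. So does $f_z(u,v,C)$. We show that $f=0$, which gives (H).

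Otherwise, let $(j,k)$ be lexicographically least with $g_{jk}\ne0$. Let $v\to0$ with $u=v^{N'+1}$. Along a subsequence, $C(u,v)/(uv)\to y\in(0,\infty)$. Dividing $f$ and $uvf_z$ by $u^jv^k$, we obtain
$$g_{jk}(y)=g_{jk}'(y)=0 .$$
There are three cases.

- If $(j,k)=(1,1)$, then $g_{jk}$ is affine, hence zero.
- If $\max(j,k)>N$, then $g_{jk}$ is a multiple of $g^{N'}_{jk}$, which is positive at $y$. So $g_{jk}=0$.
- Otherwise $g_{jk}=a\,g^N_{jk}+a'g^{N'}_{jk}$. Give each index $i$ a probability proportional to the $i$-th term of $g^{N'}_{jk}(y)$. The ratio $g^N_{jk}/g^{N'}_{jk}$ is the mean of $r_i=(N)_{j+k-i}/(N')_{j+k-i}$, and its derivative in $\log y$ is $\operatorname{Cov}(i,r_i)$. On the indices of positive probability, $r_i$ is non-decreasing. These indices include $\min(j,k)-1$ and $\min(j,k)$, between which $r_i$ increases strictly. The covariance is thus positive. Since $g_{jk}/g^{N'}_{jk}$ has a double zero at $y$, we get $a=0$, and then $a'=0$.

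Each case is a contradiction. ∎

*Theorem 3, necessity.* If $M$ has at most two sizes $m\ge3$, Theorem 4(b) gives an absolutely continuous twin of $uv$. Append $d-2$ independent coordinates. ∎

### B.5. Proof of Theorem 5

Condition (H) holds, so (i) is Proposition B.3. By (H) and (8), every critical function has the form $a(u)+b(v)$, and its integral is the same for all copulas. It is therefore enough to match $J=(J_{f_1},\dots,J_{f_p})$.

Take $\delta^*$ from Lemma B.2 with $\varepsilon=1/2$, and a linear right inverse $B:\mathbb R^p\to H$ of the derivative. For a small $r>0$ and $|\theta|\le r$, the function $c+\delta^*+B\theta$ is the density of a copula $C_\theta$, and
$$|J(C_\theta)-J(C)-\theta|\le r/2 .$$

We now use the shuffle construction of Mikusiński, Sherwood and Taylor (1992). Let $p_{ij}$ be the masses given by $C_\theta$ to the cells of the regular $\ell\times\ell$ grid. Cut the $i$-th interval of the first axis into consecutive pieces of lengths $p_{i1},\dots,p_{i\ell}$. Cut the $j$-th interval of the second axis into pieces of lengths $p_{1j},\dots,p_{\ell j}$. This defines a square of side $p_{ij}$ in each cell.

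Spread the mass $p_{ij}$ uniformly on this square for (ii), and on its increasing diagonal for (iii). We obtain a copula $C^\ell_\theta$. The squares have total area $\sum p_{ij}^2\le1/\ell$.

Samples of size $m$ from $C_\theta$ and $C^\ell_\theta$ can be coupled to fall in the same cells. Their ranks then agree unless two points share a row or a column, which has probability at most $m^2/\ell$. As $J$ is linear in the arrays, for large $\ell$ we have
$$|J(C^\ell_\theta)-J(C_\theta)|\le r/2\quad\text{for all }|\theta|\le r .$$
Given the cells of the sample points, the law of their ranks under $C^\ell_\theta$ does not depend on the $p_{ij}$. So the arrays of $C^\ell_\theta$ are polynomials in the $p_{ij}$, and are continuous in $\theta$.

Hence $\theta\mapsto\theta-J(C^\ell_\theta)+J(C)$ maps the ball of radius $r$ continuously into itself. A fixed point, given by Brouwer's theorem, yields the required twin. ∎

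## Appendix C. Proofs of the remaining statements

### C.1. Corollary 2

The first three lines of Table 1 follow from Theorem 1(a) and the formulas defining these copulas.

For the Gumbel copula, $1-C(u,1/2)/u$ has exact order $(\log(1/u))^{1-\theta}$ as $u\to0$. An algebraic copula is semi-algebraic, by the description of the roots in Appendix A.3. This function would then be zero near 0, or equivalent to a multiple of a power of $u$. So the Gumbel copula is not algebraic.

For the other lines we use Theorem 1(b) and the following remark. Let $\mathcal F$ be the field generated by the analytic functions on $(0,\infty)^d$, or on $\mathbb R^d$, which omit at least one variable, and let $\psi$ be analytic.

*If $\psi(x_1+\dots+x_d)$ is algebraic over $\mathcal F$, then some distinct translates $\psi(s+b)$, $b>0$, are algebraically dependent.*

Indeed, take an equation whose coefficients are polynomials in $p$ generators. Choose a product grid in $(0,\infty)^d$ with $p+1$ points on each axis. For a generic grid, the leading coefficient is non-zero at every grid point, and the sums of coordinates are distinct. Restrict the equation to the half-lines $x+(s/d)\mathbf 1$ issued from the grid points. The generators give at most $p(p+1)^{d-1}$ functions of $s$, over which $(p+1)^d$ translates of $\psi$ are algebraic. This proves the remark.

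*Frank and Clayton.* In the coordinates $x_l=\psi^{-1}(u_l)$, these copulas equal $\psi(x_1+\dots+x_d)$, with
$$\psi(s)=-\theta^{-1}\log\big(1-(1-e^{-\theta})e^{-s}\big)\qquad\text{and}\qquad\psi(s)=(1+s)^{-1/\theta}.$$
Distinct translates have distinct complex branch points. Turning around one of them gives infinitely many values to that translate (for Clayton, because $\theta$ is irrational) and leaves the others unchanged. A polynomial relation would thus vanish on a product of infinite sets, and so be zero.

*Gaussian.* Let $\Phi$ be the standard normal distribution function and $x_l=\Phi^{-1}(u_l)$. Suppose that the last row of the inverse correlation matrix has no zero. Differentiating the copula in $x_1,\dots,x_{d-1}$ gives a positive function of these variables times $\Phi(\sum a_lx_l)$, with all $a_l\ne0$. Being algebraic over $\mathcal F$ is preserved by differentiation, and we may rescale the variables. It is therefore enough to show that distinct translates of $\Phi$ are algebraically independent.

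We use two classical facts. First, if primitives of elements of a differential field of meromorphic functions, containing the constants, are algebraically dependent over that field, then a non-trivial constant linear combination of them lies in the field (Ostrowski 1946). So some non-trivial $\sum\lambda_b\Phi(s+b)$ would be an elementary function. Second, by a theorem of Liouville (see Ritt 1948), if $\sum\lambda_be^{g_b}$ has an elementary primitive, where the $g_b$ are polynomials with non-constant differences, then so does each term. This is false for $e^{-(s+b)^2/2}$. ∎

### C.2. Proposition 6

It is enough to treat $d=2$ and append independent coordinates. We start from a form of Yanagimoto's example. Let $U$ and $W$ be independent and uniform on $[0,1]$. Put $V=\min(W,1-2U)$ if $U\le1/2$, and $V=\max(W,2-2U)$ otherwise. The distribution function of $(U,V)$ is $uv+K(u,v)$, where
$$K(u,v)=\begin{cases}\tfrac12(1-v)(2u+v-1)_+,&u\le1/2,\\[2pt] \tfrac12v\,(2-2u-v)_+,&u\ge1/2.\end{cases}$$
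The function $K$ is non-negative, vanishes on the boundary of the square, and satisfies $K(U,V)=0$ almost surely. The mirror image $(1-U,V)$ corresponds to $-K(1-u,v)$.

On a small square $x+[0,h]^2$, replace the uniform law by a scaled copy of one of these two laws. This adds to $\Pi$ a function carried by that square, with integral $s=\pm h^4\int K$. Denote it by $K_{x,s}$. It depends continuously on $s$, with $K_{x,0}=0$.

Let $N=\max M-1$ and $p=N^2$. Let $x_1,\dots,x_p$ be an $N\times N$ product grid in the open square, and $x_0$ another point of the open square. Let $\lambda_1,\dots,\lambda_p$ be the Lagrange basis, for this grid, of the polynomials of degree less than $N$ in each variable. For small $s=(s_0,\dots,s_p)$, put $\Delta=\sum_{a=0}^pK_{x_a,s_a}$. The squares are disjoint, so $C=\Pi+\Delta$ is a copula, and $\Delta=0$ almost surely under $C$. Moreover
$$\iint\lambda_a\Delta\,du\,dv=s_a+s_0\lambda_a(x_0)+O(|s|^{5/4}),\qquad 1\le a\le p .$$
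Fix a small $s_0>0$. Brouwer's theorem, on a ball of radius $O(s_0)$, gives $s_1,\dots,s_p$ for which all these integrals vanish. Integrating by parts, for $1\le j,k\le N$,
$$\int u^jv^k\,d(C-\Pi)=jk\iint u^{j-1}v^{k-1}\Delta\,du\,dv=0 .$$
Since $C(u,v)=uv$ almost surely under $C$, the moments (1) are $\binom{m-1}j\binom{m-1}k\int u^jv^kdC$. They equal those of $\Pi$. Finally $C\ne\Pi$, because $s_0>0$. ∎

### C.3. Corollary 7

If $C'$ has the arrays of $C$, the central limit theorem for U-statistics (Hoeffding 1948a) shows that $nT_n$ converges in law to $|Z_{C'}|^2$, where $Z_{C'}$ is a centred Gaussian vector.

The vector $Z_C$ is not zero. To see this, consider the event that some observation in an $m$-sample has ranks $(m,\dots,m)$. Given that the first observation is $x$, its probability is
$$C(x)^{m-1}+(m-1)\int_{y\ge x}C(y)^{m-2}\,dC(y).$$
This continuous function equals 1 at $(1,\dots,1)$ and 0 at $(0,1,\dots,1)$. Its variance is positive because $C$ is positive.

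So the critical values for $nT_n$ stay between two positive constants for large $n$. If $C'\neq C$ is not a twin, $T_n$ converges in probability to a positive number, and the power tends to 1. If $C'$ is a twin, $Z_{C'}$ gives positive probability to every ball around the origin, and the power stays bounded away from 1 as $n\to\infty$. The last assertion follows from Theorem 3. ∎
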